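\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{Diffusion Limits for Bike Sharing Systems with General Routing and Riding Times on All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bike sharing system with finitely many stations, renewal demand and redirection of riders from full stations, in balanced heavy traffic. Demand rates are of order $n$, and capacities are of order $\sqrt n$ or larger. Both routing matrices are arbitrary. The riding-time laws may depend on $n$, subject to weak convergence and to a tail condition on closed routing classes whose rides become instantaneous. For convergent initial data, we prove that the scaled numbers of parked bikes converge to the unique solution of a reflection problem with delays, driven by an explicit input. The solution has an extra coordinate for each such class. For short rides with finite means, finite capacities, irreducible first routing, nondegenerate demand and at least three stations, we find a threshold for the fleet size. Below it the limit is a semimartingale reflecting Brownian motion in a polytope. Above it, order $\sqrt n$ riders circle among full stations with positive probability, and the scaled deflection counts are not tight. If in this short-ride setting the whole fleet is of order $\sqrt n$, the long-run distributions also converge, on both sides of the threshold.

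\vskip 0.5cm
\noindent\textbf{Keywords:} Bike sharing systems, diffusion limit, Skorokhod problem with delays, semimartingale reflecting Brownian motion, steady-state approximation.
\end{abstract}

\section{Introduction}

A docked bike sharing system can fail its users in two ways. A user who finds an empty station is lost, and a rider who finds a full station must ride on. Neither failure is local. A lost rental is a return that never takes place at another station, while a deflected rider is an additional return elsewhere. Both effects are felt after a riding time, so the stations interact through their boundaries, with a delay.

With Poisson demand and suitable routing, such systems have product-form stationary laws; see George and Xia \cite{GX} and Fricker and Tibi \cite{FT}. Fricker and Gast \cite{FG} studied mean-field limits, and Braverman et al.\ \cite{BDLY} obtained fluid limits for a related ridesharing network. For non-Poisson demand and general riding times, diffusion approximation is the natural tool. Three lines of work are relevant.

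\textbf{(a)} For networks without travel delays, Brownian models and limits of closed networks are due to Harrison et al.\ \cite{HWC} and Chen and Mandelbaum \cite{CM}. Dai and Dai \cite{DD} treated open networks with finite buffers. The general theory of semimartingale reflecting Brownian motions (SRBMs) in polyhedra is in Dai and Williams \cite{DW} and Kang and Williams \cite{KW}.

\textbf{(b)} For closed networks with delays, Krichagina and Puhalskii \cite{KP} analyzed one single-server station coupled to an infinite-server station with general service times. The closest network result that we know is that of Alwan and Ata \cite{AA}. They allow many stations of both kinds, with exponential times, unlimited buffers, and delays on the diffusion time scale.

\textbf{(c)} For the reflection problem, Wang and Chakraborty \cite{WC} solved a one-dimensional, one-sided Skorokhod problem with a memory kernel. They used it to describe a loss queue as an infinite-server queue with the blocked customers removed. Ramanan \cite{Ram} developed reflection with regulators of unbounded variation. Bass and Burdzy \cite{BB} studied uniqueness in an orthant at spectral radius one, where the path can be unique although the regulators are not. The traffic equations for overflow networks of Fleuren et al.\ \cite{FJLN} are solved under a spectral radius condition that excludes closed overflow loops.

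Our model is that of Li, Qian and Fan \cite{LQF}, whose main theorem states convergence of the station and road contents to an SRBM in an $N^2$-dimensional box. Their equations represent each class on each road by one renewal clock, run while the road is occupied, and they treat its occupancy-dependent rate as a parameter. We keep the physical description, in which every ride has its own duration, and we do not use their theorem. For this system the limit is in general not an SRBM.

\textbf{Contributions of this paper:} There are three contributions.

The first is a diffusion limit (Theorem \ref{th:diff}) under the heavy traffic conditions (A1)--(A4) of Section 3. It allows arbitrary routing and redirection matrices, finite or infinite capacities, and general riding times whose scales may differ between roads. The stations of \cite{AA} correspond to Poisson demand, infinite capacities and fixed mixtures of exponential riding times. The limit is a continuous function of the input (Theorem \ref{th:map}), with no spectral radius or completely-$\mathcal S$ assumption.

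The second is a threshold for the SRBM approximation (Theorem \ref{th:srbm}), in the short-ride regime (S) of Section 7. It equals the smallest total capacity of a closed class of the redirection matrix. Above it the limit lives on a union of polytopes, and the deflection counts have no diffusion limit. If riders are redirected to the nearest station, the threshold is at most the capacity of the two closest stations.

The third is convergence of the long-run distributions in regime (S) when the fleet is of order $\sqrt n$ (Theorem \ref{th:steady}). This is an interchange of limits in the sense of Gamarnik and Zeevi \cite{GZ}. It justifies a steady-state analysis of the kind proposed in \cite{LQF}, with the limit found here.

\textbf{Organization of this paper:} Section 2 gives the model. Section 3 rewrites it as a network of signed particles and lists the assumptions. Section 4 formulates the reflection problem and proves uniqueness. Section 5 proves a pathwise limit theorem for the particles, and Section 6 deduces the diffusion limit. Section 7 treats short rides and the steady state. Section 8 lists what remains open.

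\textbf{Useful notation:} A nondecreasing function $y$ is identified with its measure, so $y(s,t]=y(t)-y(s)$. For a measure $F$, we put $(F*f)(t)=\int_{[0,t]}f(t-v)F(dv)$. We write $e_j$ for a unit vector, $\delta_{i,j}$ for the Kronecker symbol, and u.o.c.\ for uniformly on compact sets. Weak convergence of processes is denoted by $\Rightarrow$; all limits have continuous paths. The constant $c>0$ does not depend on $n$ and may change from line to line.

\section{Model Description}

In this section, we describe the $n$th system. Time is measured on the diffusion scale. A ride of fixed length in the clock of \cite{LQF} therefore lasts of order $1/n$ here, and a ride in \cite{AA} lasts of order one.

\textbf{(1) Stations and roads:} There are $N$ stations. Station $i$ has $K_i^n\le\infty$ docks and holds $Q_i^n(t)$ bikes at time $t$. Any number of bikes can be on the road $i\to j$.

\textbf{(2) Arrival processes:} The number of users who come to station $i$ by time $t$ is
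\[
A_i^n(t)=\max\{k:u_i(1)+\dots+u_i(k)\le n\lambda_i^nt\}.
\]
The $u_i(k)$ are i.i.d.\ and positive, with mean one and variance $c_{a,i}^2<\infty$. A user who finds no bike is lost.

\textbf{(3) The rides:} A user who rents at $i$ rides to $j$ with probability $p_{i\to j}$, and the riding time has law $G^{(1),n}_{i\to j}$. A rider who finds $i$ full is deflected to $j$ with probability $\alpha_{i\to j}$, and the riding time has law $G^{(2),n}_{i\to j}$. This is repeated until a dock is found. The matrices $P=(p_{i\to j})$ and $\alpha=(\alpha_{i\to j})$ are stochastic. All riding times are positive and finite. We call the two kinds of rides class 1 and class 2.

\textbf{(4) The initial state:} Finitely many bikes are on the roads at time $0$, and we count them as class 1. Of these, $I^n_{ij}(t)$ complete the road $i\to j$ during $(0,t]$. The initial data, the arrival processes and the individual rides are mutually independent.

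\textbf{(5) Simultaneous events:} Returns and requests at one station at the same instant are netted. A shortfall is lost and an excess over capacity is deflected. Thus a loss at time $t$ implies $Q_i^n(t)=0$, and a deflection implies $Q_i^n(t)=K_i^n$.

\section{The Closed Queueing Network}

In this section, we describe losses and deflections in a common way and state the heavy traffic conditions.

\textbf{(1) Barriers:} A \emph{barrier} is a pair $b=(i,d)$ with station $i(b)=i$ and type $d\in\{1,2\}$. For $d=1$ it has level $\ell_b^n=0$, sign $\sigma_b=-1$ and routing $p_{bj}=p_{i\to j}$. For $d=2$ it has level $\ell^n_b=K_i^n/\sqrt n$, sign $\sigma_b=1$ and routing $p_{bj}=\alpha_{i\to j}$. It is \emph{active} when $Q^n_i/\sqrt n=\ell_b^n$. We put $G^n_{bj}=G^{(d),n}_{i\to j}$ and $F^n_{bj}=p_{bj}G^n_{bj}$. Roads with $p_{bj}=0$ are ignored.

\textbf{(2) Virtual customers:} Give every user, lost or not, a \emph{mark} consisting of a destination and a riding time. In the \emph{free network} every user makes the ride in his mark and nobody is deflected. The true system is obtained by adding \emph{particles}. A loss at $i$ makes $(i,1)$ emit a negative particle, which follows the mark of the lost user and cancels his fictitious return. A deflection at $i$ makes $(i,2)$ emit a positive particle, namely the rider. This is a network form of the comparison used in \cite{WC}.

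Whether a user is lost does not depend on his mark or on those of later users at his station. By Doob's optional skipping theorem, the successive marks used by a barrier $b$ are therefore i.i.d.\ with law $(F^n_{bj})_j$. If this list is finite, we continue it with fresh marks.

\textbf{(3) The heavy traffic conditions:} Put
\[
\tilde I^n_{ij}(t)=\frac1{\sqrt n}\Big(I^n_{ij}(t)-n\lambda_i^np_{i\to j}\int_0^tG^{(1),n}_{i\to j}(v,\infty)\,dv\Big).
\]
We assume the following as $n\to\infty$.

\medskip
\noindent\textbf{(A1)} $K_i^n/\sqrt n\to K_i\in(0,\infty]$, $\lambda_i^n\to\lambda_i\in(0,\infty)$, and $\theta_j^n:=\sqrt n(\sum_i\lambda_i^np_{i\to j}-\lambda_j^n)\to\theta_j\in\mathbb R$.

\noindent\textbf{(A2)} Each $G^n_{bj}$ converges weakly on $[0,\infty]$ to a law $G_{bj}$.

\noindent\textbf{(A3)} $(Q^n(0)/\sqrt n,\tilde I^n)\Rightarrow(q^0,\tilde I)$, where $\tilde I$ is continuous.
\medskip

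Condition (A2) always holds along a subsequence. Let $F_{bj}$ be the restriction of $p_{bj}G_{bj}$ to $[0,\infty)$, let $\ell_b=\lim\ell_b^n$, and let $S=\{q\in\mathbb R^N:0\le q_i\le K_i\}$.

\textbf{(4) Loops and traps:} A \emph{loop} is a set of barriers at distinct stations on which the matrix $(F_{b,i(b')}\{0\})_{b,b'}$ is stochastic and irreducible. A \emph{trap} $\CC$ is a loop whose barriers have one type. We write $\sigma_\CC$ for their sign and $[\CC]$ for the set of their stations. Thus a trap is a closed communicating class of $P$ or of $\alpha$ in which all rides become instantaneous. Different traps have no common barrier. A trap is \emph{saturated} when all its barriers are active. A barrier in no trap is \emph{regular}.

\medskip
\noindent\textbf{(A4)} For each trap there are constants $c_0,\gamma>0$ and numbers $m_n\in[n^{-\gamma},1]$ such that, on all its roads and for large $n$, $G^n_{bj}(m_n,\infty)\ge c_0$, and $G^n_{bj}(\delta,\infty)/m_n\to0$ for every $\delta>0$.
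\medskip

We fix $\delta_n\downarrow0$ so slowly that $G^n_{bj}(\delta_n,\infty)/m_n\to0$ on all these roads.

\begin{Rem}\label{rem:ex}\rm
Condition (A4) is void if there is no trap, for example if the riding-time laws do not depend on $n$. It holds if the riding times in each trap are $\varepsilon_n$ times fixed positive variables with finite means, where $1/n\le\varepsilon_n\to0$.

For (A3), let $\bar v^n_{ij}$ be the mean of $G^{(1),n}_{i\to j}$. The \emph{nominal start} puts $\lfloor n\lambda_i^np_{i\to j}\bar v^n_{ij}\rfloor$ bikes on the road $i\to j$. Their residual times are i.i.d.\ with density $G^{(1),n}_{i\to j}(v,\infty)/\bar v^n_{ij}$. By Donsker's theorem for empirical processes, $\tilde I_{ij}=0$ if $\bar v^n_{ij}\to0$. If the law is fixed with finite mean, $\tilde I_{ij}$ is a scaled, time-changed Brownian bridge. Initially empty roads also give $\tilde I=0$ if $\sqrt n\,\bar v^n_{ij}\to0$.
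\end{Rem}

\section{The Joint Queueing Process}

In this section, we write down the flow balance equations, formulate their limiting form, and prove uniqueness for it.

\textbf{(1) The free processes:} Let $\tilde A_i^n(t)=(A_i^n(t)-n\lambda_i^nt)/\sqrt n$. Consider the numbers of entries to and exits from the road $i\to j$ during $(0,t]$ in the free network, including exits of initial bikes. Subtract $n\lambda_i^np_{i\to j}t$ from each, divide by $\sqrt n$, and call the results $E^n_{ij}(t)$ and $D^n_{ij}(t)$. The scaled content of station $j$ in the free network is
\begin{equation}\label{eq:X}
X_j^n(t)=Q_j^n(0)/\sqrt n+\theta_j^nt+\sum_iD^n_{ij}(t)-\tilde A_j^n(t).
\end{equation}

\textbf{(2) The particles:} The following counts are all divided by $\sqrt n$. Let $y_b^n(t)$ count the particles emitted by $b$ up to time $t$. Let $a^n_{bj}(t)$ count those that have reached $j$, and $\zeta^n_{bj}(t)$ those on their way to $j$. With $q^n=Q^n/\sqrt n$, flow balance gives
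\begin{equation}\label{eq:bal}
q_j^n=X_j^n+\sum_b\sigma_b\big(a^n_{bj}-\delta_{i(b),j}\,y_b^n\big).
\end{equation}
For a trap $\CC$ put
\[
\psi_j^{\CC,n}=\sum_{b\in\CC}\big(a^n_{bj}-\delta_{i(b),j}\,y_b^n\big),\qquad
z^n_\CC=\sum_{b\in\CC}\sum_j\zeta^n_{bj}=-\sum_j\psi_j^{\CC,n}.
\]

\textbf{(3) The roads:} If $Q^{(d),n}_{i\to j}$ is the number of class $d$ bikes on the road $i\to j$, then
\begin{equation}\label{eq:roads}
\frac{Q^{(1),n}_{i\to j}-Q^{(1),n}_{i\to j}(0)}{\sqrt n}=E^n_{ij}-D^n_{ij}-\zeta^n_{(i,1)j},\qquad
\frac{Q^{(2),n}_{i\to j}}{\sqrt n}=\zeta^n_{(i,2)j}.
\end{equation}

The regulators $y^n_b$ of a saturated trap may diverge. As in the extended Skorokhod problem \cite{Ram}, we keep only their net effect $\psi^\CC$ at such times. In the limit, $b$ is active when $q_{i(b)}=\ell_b$.

\begin{Def}\label{def}
Let $x$ be continuous with $x(0)\in S$. Let $z^0_\CC\ge0$, with $z^0_\CC=0$ unless $\CC$ is saturated at $x(0)$. A \emph{solution} for $(x,z^0)$ consists of a continuous $S$-valued $q$, continuous nondecreasing $y_b$ for regular $b$, and continuous $\psi^\CC$ with $\psi^\CC_j=0$ for $j\notin[\CC]$. The $y_b$ and $\psi^\CC$ start at zero, and the following hold.

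(i) For all $j$,
\begin{equation}\label{eq:lim}
q_j=x_j+\sum_{b\ \mathrm{regular}}\sigma_b\big(F_{bj}*y_b-\delta_{i(b),j}\,y_b\big)+\sum_\CC\sigma_\CC\psi_j^\CC .
\end{equation}

(ii) $z_\CC:=z^0_\CC-\sum_j\psi^\CC_j\ge0$. Let $O_\CC$ be the relatively open set of times at which $\CC$ is not saturated. On $O_\CC$ we have $z_\CC=0$ and
\[
d\psi_j^\CC=\sum_{b\in\CC}(p_{bj}-\delta_{i(b),j})\,dy_b,
\]
where the $dy_b$ are locally finite nonatomic nonnegative measures on $O_\CC$.

(iii) Every $dy_b$ is carried by the times at which $b$ is active.
\end{Def}

Call $b$ \emph{delayed} if $\sum_jF_{bj}\{0\}<1$. A delayed barrier is in no loop. If $b$ is not delayed, then $F_{bj}$ is concentrated at $0$ with mass $p_{bj}$.

The next proof uses the classical idea that monotone conservative dynamics do not increase $\ell^1$ distances; see Crandall and Tartar \cite{CT}.

\begin{Lem}\label{lem:uniq}
Two solutions for the same $(x,z^0)$ on an interval $[0,T]$ have the same $q$, the same $z$, and the same $y_b$ for every $b$ that is in no loop.
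\end{Lem}

\pf Write $\Delta$ for the difference of the two solutions, and put $\mu_b=\sigma_b\,d\Delta y_b$ wherever both measures are defined. By (iii), $\mu_b$ is nonnegative where $\Delta q_{i(b)}>0$ and nonpositive where $\Delta q_{i(b)}<0$.

We use the following fact. Let $\phi$ be continuous with $d\phi=\nu-\mu$, for finite signed measures $\nu,\mu$ such that $\mu$ has the sign of $\phi$ on $\{\phi\ne0\}$. Then
\begin{equation}\label{eq:kato}
d|\phi|\le|\nu|-|\mu| .
\end{equation}
On $\{\phi\ne0\}$ this follows from $d|\phi|=\mathrm{sgn}(\phi)\,d\phi$. A continuous function of bounded variation puts no variation on a level set. So on $\{\phi=0\}$ we have $\nu=\mu$, and both sides vanish.

Let $t_0$ be the largest time up to which the assertion holds, and suppose $t_0<T$. Choose $t_1>t_0$ so that on $[t_0,t_1]$, in both solutions, only barriers active at $t_0$ can be active. We also require $\sum_jF_{bj}[0,t_1-t_0]<1$ for delayed $b$.

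Call a trap \emph{critical} if it is saturated at $t_0$. Let $\BB$ be the set of barriers active at $t_0$ that are in no critical trap. Since $K_i>0$, the barriers in $\BB$ and in the critical traps are all at distinct stations. The other traps are unsaturated on $[t_0,t_1]$, so $\mu_b$ is finite there for $b\in\BB$. Restrict these measures to $[t_0,t_1]$ and put
\[
\nu_j=\sum_{b\in\BB}F_{bj}*\mu_b .
\]
Differences before $t_0$ cause no arrivals after $t_0$, since they vanish for delayed barriers. Fix $t\in[t_0,t_1]$.

Let $j$ be a station in no critical trap. Then $d\Delta q_j=\nu_j-\mu_b$, where $b\in\BB$ is the barrier at $j$; the last term is absent if there is none. By \eqref{eq:kato},
\begin{equation}\label{eq:u1}
|\Delta q_j(t)|\le|\nu_j|[t_0,t]-|\mu_b|[t_0,t].
\end{equation}

Let $\CC$ be critical, and put $V=\sum_{j\in[\CC]}|\Delta q_j|+|\Delta z_\CC|$. Let $s\in[t_0,t]$ be the last time at which $\CC$ is saturated in at least one solution. At time $s$ the numbers $\Delta q_j$, $j\in[\CC]$, and $\sigma_\CC\Delta z_\CC$ have a common sign. Summing \eqref{eq:lim} over $[\CC]$ gives
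\[
V(s)=\Big|\sum_{j\in[\CC]}\Delta q_j(s)+\sigma_\CC\Delta z_\CC(s)\Big|=\Big|\sum_{j\in[\CC]}\nu_j[t_0,s]\Big| .
\]
On $(s,t]$ we have $\Delta z_\CC=0$. For $b\in\CC$ at station $j$, we have there $d\Delta q_j=\nu_j+\sum_{b'\in\CC}p_{b'j}\mu_{b'}-\mu_b$. Apply \eqref{eq:kato} on compact subintervals and sum over $b\in\CC$. The terms $|\mu_b|$ cancel, so $dV\le\sum_{j\in[\CC]}|\nu_j|$. By continuity,
\begin{equation}\label{eq:u2}
V(t)\le\sum_{j\in[\CC]}|\nu_j|[t_0,t].
\end{equation}

Adding all the inequalities \eqref{eq:u1} and \eqref{eq:u2} yields
\[
\sum_j|\Delta q_j(t)|+\sum_\CC|\Delta z_\CC(t)|+\sum_{b\in\BB}\Big(1-\sum_jF_{bj}[0,t-t_0]\Big)|\mu_b|[t_0,t]\le0 .
\]
Hence $\Delta q$, $\Delta z$ and the $\mu_b$ of delayed barriers vanish on $[t_0,t_1]$.

It follows that $\mu_b=\sum_{b'\in\BB}F_{b',i(b)}\{0\}\mu_{b'}$ for $b\in\BB$. The row vector $w=(|\mu_b|[t_0,t_1])_{b\in\BB}$ thus satisfies $w\le wH$, where $H=(F_{b',i(b)}\{0\})_{b',b}$ is substochastic. Iterating shows that $w$ vanishes at the transient states of $H$. The recurrent classes of $H$ are loops. So the assertion holds up to $t_1$, a contradiction. \qed

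\section{Fluid Limits}

In this section, we prove a pathwise law of large numbers for the particles, on the scale $\sqrt n$. It also shows that the reflection problem is solvable.

Take any right-continuous step function $x^n$ with values in $n^{-1/2}\mathbb Z^N$ and with $0\le x_i^n(0)\le K_i^n/\sqrt n$. For each barrier take a list of marks $(J^n_{b,k},V^n_{b,k})_{k\ge1}$, using only roads with $p_{bj}>0$. We require $V^n_{b,k}>0$ and $\sum_k\min(V^n_{b,k},1)=\infty$. The netting rule and \eqref{eq:bal}, with $x^n$ in place of $X^n$, then define a \emph{particle system}. It does not explode, because the scaled number of particles in transit is at most the variation of $x^n$.

The first lemma is our substitute for the usual oscillation inequality.

\begin{Lem}\label{lem:osc}
On $[s,t]$ let $q=f+a^+-a^-+y^--y^+$ be a right-continuous step function with values in $[0,K]$. Suppose that $a^\pm$ are nondecreasing. Suppose that $y^-$ and $y^+$ are nondecreasing right-continuous step functions, which jump only when $q=0$ and $q=K$ respectively. If the oscillation of $f$ is at most $\omega\le K$, and $q$ crosses $m$ times from $0$ to $K$, then
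\[
y^+(s,t]+m(K-\omega)\le\omega+a^+(s,t].
\]
The same holds for $y^-$, $a^-$ and the crossings from $K$ to $0$. For $K=\infty$ the crossing term is omitted.
\end{Lem}

\pf Group the sojourns of $q$ at $K$ into maximal runs not separated by a sojourn at $0$. For each run choose $t'$ in its last sojourn, at or after all its jumps of $y^+$. Choose $s'$ in the preceding sojourn at $0$, at or after all its jumps of $y^-$. If there is no such sojourn, put $s'=s$.

The intervals $(s',t']$ are disjoint. They contain all jumps of $y^+$ in $(s,t]$ and no jump of $y^-$. Hence
\[
y^+(s',t']\le\omega+a^+(s',t']-(K-q(s')).
\]
We have $q(s')=0$ for $m$ runs, and there is at most one other run. Summing proves the first claim, and the second is symmetric. \qed

Put $\eta_n=n^{-1/8}$. We call a sequence of lists \emph{typical} if it has the following properties.

\medskip
\noindent\textbf{(M1)} For each $b$, the measure with mass $n^{-1/2}$ at each point $(k/\sqrt n,J^n_{b,k},V^n_{b,k})$ converges vaguely on $[0,\infty)\times\{1,\dots,N\}\times[0,\infty]$ to $dr\otimes(p_{bj}G_{bj})_j$.

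\noindent\textbf{(M2)} Let $b$ be in a trap and $n$ be large. Take any $L$ consecutive marks among the first $n^{\gamma+1}$. The number with destination $j$ is within $\eta_n(L+\sqrt n)$ of $p_{bj}L$. The number with riding time above $m_n$ is at least $c_0L-\eta_n(L+\sqrt n)$.

\noindent\textbf{(M3)} For $b$ in a trap and every $R$, only $o(\sqrt n)$ of the first $R\sqrt n/m_n$ marks have riding time above $\delta_n$.

\begin{Lem}\label{lem:typ}
If each list is i.i.d.\ with law $(F^n_{bj})_j$, then every subsequence has a further subsequence along which the lists are almost surely typical.
\end{Lem}

\pf In (M1), the integral of a continuous function with compact support has convergent mean and variance $O(n^{-1/2})$. By Hoeffding's inequality, each requirement in (M2) fails with probability at most $2\exp(-8n^{1/4})$. There are polynomially many such requirements. The count in (M3) has mean $o(\sqrt n)$. A diagonal argument over countably many test functions and over integers $R$ finishes the proof. \qed

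\begin{The}[Fluid Limit Theorem]\label{th:fluid}
Assume (A1), (A2) and (A4), and let the lists be typical along a sequence $n\to\infty$.

(a) Suppose $x^n\to x$ u.o.c., with $x$ continuous. Then along a subsequence $q^n$, $\psi^{\CC,n}$, $z^n$ and the regular $y_b^n$ converge u.o.c.\ to a solution for $(x,0)$. For regular $b$, we have $\zeta^n_{bj}\to p_{bj}y_b-F_{bj}*y_b$ u.o.c. For $b\in\CC$, the increments of $y_b^n$ converge to those of $y_b$ uniformly on compact subintervals of $O_\CC$.

(b) Suppose that all $G_{bj}$ are concentrated at $0$, and that $x^n=\tilde x^n+g^{+,n}-g^{-,n}$. Here $\tilde x^n\to x$ u.o.c., with $x$ continuous. The $g^{\pm,n}$ are nondecreasing, start at zero, are uniformly bounded, and satisfy $g^{\pm,n}(s,\infty)\to0$ for all $s>0$. Then along a subsequence $(q^n,z^n)(1+\cdot)$ converges u.o.c.\ to a solution whose input has increments $x(1+\cdot)-x(1)$. Moreover $\zeta^n_{bj}(1+\cdot)\to0$ u.o.c.\ for regular $b$.
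\end{The}

Part (b) allows an initial layer and is used only for the steady state.

\medskip
\pf We prove both parts together, passing to subsequences without further mention. In (a), put $\tilde x^n=x^n$ and $g^{\pm,n}=0$, extend all functions to negative times by their initial values, and let $\TT=\mathbb R$. In (b), let $\TT=(0,\infty)$. Let $g^n$ be the sum of all coordinates of $g^{+,n}$ and $g^{-,n}$, and let $\bar g=\sup_ng^n(\infty)$. Put $\kappa=\frac13\min(1,K_1,\dots,K_N)$, so that the scaled capacities exceed $2\kappa$ for large $n$. Fix a horizon $T$.

\medskip
\textbf{Step 1: particles in transit and crossings.} Cover $[0,T+1]$ by finitely many intervals on which every coordinate of $\tilde x^n$ oscillates by at most $\kappa$ for large $n$. On each interval apply Lemma \ref{lem:osc} at every station, including $g^{\pm,n}$ in $a^\pm$. Sum over the barriers of one type.

Emissions minus arrivals equal the change in the amount of that type in transit. So this change, plus $\kappa$ times the number of crossings towards barriers of that type, is at most $N\kappa+\bar g$. Each endpoint of an interval cuts at most $N$ crossings. Hence all $\zeta^n_{bj}$, and the total number of crossings, are bounded on $[0,T+1]$ uniformly in $n$.

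\medskip
\textbf{Step 2: regular barriers.} Consider the regular barriers of one type, and let $H(v)=(F_{b',i(b)}[0,v])_{b',b}$. The substochastic matrix $H(0)$ has spectral radius less than one, since otherwise these barriers would contain a trap. Choose $h_0>0$ such that the same holds for $H(h_0)$.

Fix $R$. Let $\tau_n$ be the first time at which one of their $y_b^n$ reaches $R$, or $T$ if that is earlier. Retain the particles emitted up to $\tau_n$, at most $\lceil R\sqrt n\rceil$ for each barrier. Let $\hat y^n$ and $\hat a^n$ count retained particles only. Riding times are positive, so a particle that arrives by $\tau_n$ is retained. A particle emitted in a trap stays in that trap. Thus Lemma \ref{lem:osc} gives
\begin{equation}\label{eq:reg}
\hat y_b^n(s,t]\le\omega_n+g^n(s,t]+\sum_{b'}\hat a^n_{b',i(b)}(s,t],
\end{equation}
whenever the oscillation $\omega_n$ of $\tilde x^n$ on $[s,t]$ is at most $\kappa$.

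The measures $\hat y^n_b$ converge weakly to some $\hat y_b$. The emission time of a particle, as a function of its scaled index $r$, is the generalized inverse of $\hat y_b^n$. These monotone functions converge at the continuity points of their limit, hence for almost every $r$. By (M1) and the continuous mapping theorem, $\hat a^n_{bj}\to F_{bj}*\hat y_b$ vaguely.

Let $\omega(h)$ be the modulus of continuity of $x$ on $[0,T+1]$. Take $h<\min(h_0,1)$ with $\omega(h)<\kappa$. Let $w_b(t)$ be the supremum of $\hat y_b(U)$ over closed intervals $U\subset(-\infty,t]$ of length less than $h$. Pass to the limit in \eqref{eq:reg} on slightly larger intervals whose endpoints are not atoms, and then shrink them to $U$. Splitting the convolution at $h_0$, we get for the row vector $w$
\[
w(t)\le(\omega(h)+\bar g)\mathbf 1+w(t)H(h_0)+w(t-h_0)H(\infty).
\]
Since $w(t)=0$ for $t<0$, induction gives $w(T)\le c(\omega(h)+\bar g)\mathbf 1$, with $c$ independent of $R$ and $h$. The total masses are therefore bounded independently of $R$. For a larger $R$, all particles emitted by time $T$ are retained when $n$ is large.

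In (a) we have $\bar g=0$, and letting $h\to0$ shows that the limits have no atoms. In (b), equation \eqref{eq:reg} gives $\hat y\{t\}\le\hat y\{t\}H(0)$ for $t>0$, so there is no atom in $\TT$. Thus $y^n_b$ and $a^n_{bj}$ converge u.o.c.\ on $\TT$ to $y_b$ and $F_{bj}*y_b$. By (M1), the amount sent from $b$ towards $j$ converges to $p_{bj}y_b$. This gives the limits of $\zeta^n_{bj}$.

We can now write
\begin{equation}\label{eq:f}
q^n=f^n+\sum_\CC\sigma_\CC\psi^{\CC,n},
\end{equation}
where $f^n$ converges u.o.c.\ on $\TT$ to a continuous function. From now on, Lemma \ref{lem:osc} is applied with $f=f_j^n$ and with trap particles only.

\medskip
\textbf{Step 3: long rides in a trap are negligible.} Let $b\in\CC$ emit $L$ particles in an interval $(s,s+m_n]$. Those with riding time above $m_n$ are in transit at time $s+m_n$. By Step 1 and (M2), $L\le c\sqrt n$, provided (M2) covers the next $\lfloor c\sqrt n\rfloor+1$ marks.

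Induction over consecutive intervals shows that it does, and that at most $c\sqrt n/m_n=o(n^{\gamma+1})$ particles are emitted by time $T$. By (M3), only $o(\sqrt n)$ of them ride longer than $\delta_n$. In particular, uniformly for $s\le T$,
\begin{equation}\label{eq:z}
z^n_\CC(s)\le\sum_{b\in\CC}y_b^n(s-\delta_n,s]+o(1).
\end{equation}

\medskip
\textbf{Step 4: a trap with an inactive barrier.} Let $[r,t]$ lie in a fixed compact subset of $\TT$. Suppose that some $b^*\in\CC$ is inactive on $(r,t)$, and that $f^n$ oscillates by at most $\omega\le\kappa$ on $[r,t]$. We claim that for each $\varepsilon>0$, uniformly in such $r$ and $t$,
\begin{equation}\label{eq:esc}
\sum_{b\in\CC}y_b^n(r+\varepsilon,t)\le c\,\omega+o(1).
\end{equation}

Let $w_b$ be the expected time for the routing chain on $\CC$ to reach $b^*$ from $b$. Then $w_{b^*}=0$, and $\sum_{b'\in\CC}p_{b,i(b')}w_{b'}=w_b-1\ge0$ for $b\ne b^*$. Put $\phi(s)=\sum_bw_by_b^n(s,t)$. By Lemma \ref{lem:osc}, $y^n_b(s,t)$ is at most $\omega$ plus the arrivals of particles of $\CC$ at $i(b)$ during $(s,t)$.

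A particle arriving in $(r,t)$ was either in transit at $r$ or emitted in $(r,t)$. By (M2) there is $\rho<1$ such that, for large $n$,
\[
\phi(r)\le c\big(\omega+z_\CC^n(r)+\eta_n\big)+\rho\phi(r).
\]
So $\phi(r)$ is bounded, by Step 1. For $s\ge r+\delta_n$, a particle arriving in $(s,t)$ was emitted in $(s-\delta_n,t)$, unless it made a long ride. Hence
\[
\phi(s)\le c\,\omega+o(1)+\rho\phi(s-\delta_n).
\]
Iterating $\lfloor\varepsilon/\delta_n\rfloor$ times proves \eqref{eq:esc}.

\medskip
\textbf{Step 5: equicontinuity.} Fix $t^*\in\TT$. Call an interval \emph{shrinking} if its endpoints depend on $n$ and tend to $t^*$. We show that each $\psi^{\CC,n}$ has increment $o(1)$ over any shrinking interval. It suffices to show this along a further subsequence.

We may assume that, for each $b$, the distance from $t^*$ to the times at which $b$ is active has a limit. Call $b$ \emph{touched} if this limit is zero. By Step 1 we may also assume that the number of crossings is constant, and that their starting and ending times converge.

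Apply Step 4 with $r=t^*-h$ for arbitrarily small $h$, and use Step 3. This gives two facts.
\begin{itemize}
\item[(F1)] If $\CC$ has an untouched barrier, its emissions and arrivals in a shrinking interval are $o(1)$.
\item[(F2)] Suppose a barrier of $\CC$ is inactive on $(t^*-h,t_n)$ for some $h>0$, where $t_n\to t^*$. Then the arrivals of particles of $\CC$ in a shrinking interval $[s_n,t_n]$ are $o(1)$.
\end{itemize}
In (F2), arrivals at time $t_n$ are covered because riding times are positive.

First, the two barriers of a station $j$ cannot both be touched. Otherwise some crossing at $j$ occupies a shrinking interval $[s_n,t_n]$. Take the first such crossing, and suppose by symmetry that it goes upwards. The preceding crossing, if any, has a starting time with limit less than $t^*$. So $(j,2)$ is inactive on $(t^*-h,t_n)$ for some $h>0$. During $[s_n,t_n]$ the barrier $(j,1)$ emits nothing. By \eqref{eq:f}, the rise of $q_j^n$ is at most $o(1)$ plus the arrivals of positive trap particles. These are absent if $(j,2)$ is regular, and are $o(1)$ by (F2) otherwise. This is impossible, since the rise exceeds $2\kappa$.

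By (F1), it remains to treat a trap $\CC$ whose barriers are all touched. Suppose by symmetry that it has type 2, and let $b=(j,2)\in\CC$. As $(j,1)$ is untouched, (F1) applies to any other trap at station $j$. So $q_j^n-\psi_j^{\CC,n}$ has increment $o(1)$ over shrinking intervals. It is now enough to prove that $\ell^n_b-q_j^n(t_n)\to0$ whenever $t_n\to t^*$. There are two cases.

If $b$ is active at times $r_n\le t_n$ with $r_n\to t^*$, we may choose $r_n$ so that $b$ emits nothing in $(r_n,t_n]$. Then $\psi_j^{\CC,n}$ does not decrease there, and $q_j^n(t_n)\ge\ell_b^n-o(1)$.

Otherwise $b$ is inactive on $(t^*-h,r_n)$ for some $h>0$, where $r_n$ is its first active time after $t_n$. As $b$ is touched, $r_n\to t^*$. By (F2), $\ell_b^n=q_j^n(r_n)\le q_j^n(t_n)+o(1)$.

\medskip
\textbf{Step 6: identification of the limit.} The sequence $z^n$ is bounded by Step 1. So is $q^n$, since it is nonnegative and
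\[
\sum_jq_j^n=\sum_jx_j^n-\sum_{b,j}\sigma_b\zeta^n_{bj}.
\]
By Step 5 and the Arzel\`a--Ascoli argument, $q^n$, $z^n$ and the increments of $\psi^{\CC,n}$ converge u.o.c.\ on $\TT$ to continuous limits. A diagonal argument removes the horizon $T$. The limits satisfy \eqref{eq:lim}, after a time shift by one in case (b).

Near a point of $O_\CC$, one barrier of $\CC$ is inactive for large $n$. By \eqref{eq:esc} on small intervals, the measures $y_b^n$, $b\in\CC$, are locally bounded on $O_\CC$ and their limits have no atoms. By \eqref{eq:z}, $z_\CC=0$ on $O_\CC$. The arrivals at $j$ in $(s,t]$ differ from the amount sent towards $j$ in $(s,t]$ by at most $z^n_\CC(s)+z^n_\CC(t)$. Thus (M2) gives the formula for $d\psi^\CC$ in Definition \ref{def}.

Finally, if $q_{i(b)}(t)\ne\ell_b$, then $b$ emits nothing near $t$ for large $n$. This proves (iii). \qed

\begin{The}\label{th:map}
For every $(x,z^0)$ as in Definition \ref{def} there is a solution. The map
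\[
\Gamma(x,z^0)=\big(q,\ z,\ (y_b)_{b\ \text{in no loop}}\big)
\]
is well defined, nonanticipating, and continuous for u.o.c.\ convergence.
\end{The}

\pf Lemma \ref{lem:uniq} gives uniqueness and nonanticipation. First let $z^0=0$. Fix typical lists along a sequence, as provided by Lemma \ref{lem:typ}, and approximate $x$ by lattice step functions. Theorem \ref{th:fluid}(a) gives a solution. By uniqueness, the corresponding components of the particle systems converge to $\Gamma(x,0)$ along the whole sequence.

Now let $x_m\to x$. Choose increasing $n_m$, and a particle system with index $n_m$, whose input and output are within $1/m$ of $x_m$ and $\Gamma(x_m,0)$ on $[0,m]$. These inputs converge to $x$, so the outputs converge to $\Gamma(x,0)$. Hence $\Gamma(x_m,0)\to\Gamma(x,0)$.

For general $z^0$, choose a station $j(\CC)\in[\CC]$ for each trap. Put
\[
\hat x(t)=x(0)+t\sum_\CC\sigma_\CC z^0_\CC e_{j(\CC)}\qquad(0\le t\le1),
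\]
and continue $\hat x$ with the increments of $x$. On $[0,1]$, a solution for $(\hat x,0)$ is $q=x(0)$, $y=0$ and $\psi^\CC(t)=-tz^0_\CC e_{j(\CC)}$. By Lemma \ref{lem:uniq}, every solution has the state $(x(0),z^0)$ at time $1$, and its delayed regulators vanish on $[0,1]$. Its shift by one is therefore a solution for $(x,z^0)$. Since $\hat x$ depends continuously on $(x,z^0)$, so does $\Gamma$. \qed

\section{Diffusion Limits}

In this section, we find the limit of the free processes and prove the main theorem. The splitting into arrival noise and riding noise is standard for infinite-server queues; see \cite{KP}. We give a proof because our laws vary with $n$.

Let $\tilde A_i$ be a Brownian motion with variance $\lambda_ic_{a,i}^2$. Let $(J_i,V_i)$ have law $(p_{i\to j}G_{(i,1)j})_j$, and put $V_i^0=0$ and $V_i^1=V_i$. Let $W_i=(W^e_{ij})_{j,\,e\in\{0,1\}}$ be a centered continuous Gaussian process with
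\[
\mathrm{Cov}\big(W^e_{ij}(s),W^{e'}_{il}(t)\big)=\lambda_i\int_0^{s\wedge t}\mathrm{Cov}\big(1_{\{J_i=j,\,r+V_i^e\le s\}},\,1_{\{J_i=l,\,r+V_i^{e'}\le t\}}\big)\,dr .
\]
Take all $\tilde A_i$, all $W_i$ and $(q^0,\tilde I)$ independent, and define
\begin{gather*}
E_{ij}=p_{i\to j}\tilde A_i+W^0_{ij},\qquad D_{ij}=\tilde I_{ij}+F_{(i,1)j}*\tilde A_i+W^1_{ij},\\
X_j(t)=q_j^0+\theta_jt+\sum_iD_{ij}(t)-\tilde A_j(t).
\end{gather*}

\begin{Lem}\label{lem:free}
Under (A1)--(A3), $(\tilde A^n,E^n,D^n,X^n)\Rightarrow(\tilde A,E,D,X)$.
\end{Lem}

\pf Center the contribution of each user by its conditional mean given $A^n$. This gives
\[
E^n_{ij}=p_{i\to j}\tilde A^n_i+W^{0,n}_{ij},\qquad D^n_{ij}=\tilde I^n_{ij}+F^n_{(i,1)j}*\tilde A^n_i+W^{1,n}_{ij}.
\]
Conditionally on $A^n$, each $\sqrt n\,W^{e,n}_{ij}(t)$ is a sum of independent centered indicators. By the renewal central limit theorem \cite{Bil} and Skorokhod's representation, we may assume that $\tilde A^n$ and the initial data converge almost surely. We condition on them.

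Extend $\tilde A_i$ by zero to negative times. The functions $v\mapsto\tilde A_i(t-v)$, $t\le T$, are bounded and equicontinuous on $[0,\infty]$. So (A2) gives $F^n_{(i,1)j}*\tilde A_i^n\to F_{(i,1)j}*\tilde A_i$ u.o.c.

The conditional covariances of $W^n$ are integrals against $dA_i^n/n$. The integrands are differences of bounded monotone functions, and they converge almost everywhere. So the covariances converge to the stated ones, and Lindeberg's theorem gives finite-dimensional convergence.

For tightness, fix one coordinate $W^n$. It equals $n^{-1/2}$ times a counting process, minus $\sqrt n\Lambda^n$. Here $\Lambda^n$ is the convolution of $A_i^n/n$ with a subprobability measure. Let $\gamma_n\to0$ be the modulus of continuity of $\tilde A_i^n$ on $[0,T+1]$ at $n^{-1/2}$. Put $h_n=n^{-1/2}\max(\gamma_n,n^{-1/4})$.

On each cell of the grid $h_n\mathbb Z$, the increment of $\Lambda^n$ is at most $ch_n$. For grid points $s<t$ it follows that
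\[
\mathbb E\big(W^n(t)-W^n(s)\big)^4\le3\Lambda^n(s,t]^2+\Lambda^n(s,t]/n\le c(t-s)^2 .
\]
Thus the linear interpolations are tight in the space of continuous functions. By monotonicity, inside a cell $W^n$ stays within $c\sqrt nh_n\to0$ of the interval spanned by its endpoint values. Hence $W^n\Rightarrow W$. This limit does not depend on the conditioning, which gives independence. Now use \eqref{eq:X}. \qed

\begin{The}[Diffusion Limit Theorem]\label{th:diff}
Assume (A1)--(A4). Then, jointly with the convergence in Lemma \ref{lem:free},
\[
\big(Q^n/\sqrt n,\ z^n,\ (y_b^n)_{b\ \text{in no loop}}\big)\Rightarrow\Gamma(X,0),
\]
and $\zeta^n_{bj}\Rightarrow p_{bj}y_b-F_{bj}*y_b$ for every regular $b$ and every $j$. Through \eqref{eq:roads}, this gives the limit of the content of each road outside the traps, and of the total road content of each trap.
\end{The}

\pf By the extended Skorokhod coupling \cite[Corollary 6.12]{Kal}, we can realize the systems on one probability space so that the free processes converge almost surely. By Lemma \ref{lem:typ}, every subsequence has a further subsequence along which the lists are almost surely typical.

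By \eqref{eq:bal}, the bike sharing system is the particle system with input $X^n$. Theorem \ref{th:fluid}(a) and Lemma \ref{lem:uniq} therefore give almost sure convergence along that subsequence. The limit of $\zeta^n_{bj}$ is well defined, since $y_b$ is unique if $b$ is delayed and the expression vanishes otherwise. \qed

\section{Performance Analysis}

In this section, we decide when the limit for short rides is an SRBM, and we prove convergence of the long-run distributions. We work in the following regime.

\medskip
\noindent\textbf{(S)} Condition (A1) holds with all $K_i<\infty$. We have $N\ge3$, all $c_{a,i}>0$, and $P$ irreducible. On each road and for each class, the riding time is $\varepsilon_n$ times a fixed positive variable with finite mean, where $1/n\le\varepsilon_n\to0$. The roads have the nominal start, or start empty if $\sqrt n\varepsilon_n\to0$. The vectors $Q^n(0)/\sqrt n$ are deterministic and tend to $q^0$, where $C:=\sum_iq_i^0$ satisfies $0<C<\sum_iK_i$.
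\medskip

By Remark \ref{rem:ex}, (A2)--(A4) hold. The number $C$ is the scaled fleet size in excess of the nominal road load. All $G_{bj}$ are concentrated at $0$, so $X$ is a Brownian motion with drift $\theta$ and $\sum_jX_j=C$. For $\beta\in\mathbb R^N$,
\[
\mathrm{Var}(\beta\cdot X(1))=\sum_i\lambda_i\Big[c_{a,i}^2\big((P\beta)_i-\beta_i\big)^2+\sum_jp_{i\to j}\big(\beta_j-(P\beta)_i\big)^2\Big].
\]
This vanishes only if $P\beta=\beta$, that is, for constant $\beta$. So $X$ is nondegenerate in its hyperplane.

Summing \eqref{eq:lim} gives $\sum_jq_j+\sum_\CC\sigma_\CC z_\CC=C$. There is one trap of type 1, and it contains all stations. It is never saturated, because $C>0$. From now on $\CC$ ranges over the traps of type 2, which are the closed communicating classes of $\alpha$. The limit $(q,z)$ lives in the compact set
\[
\Xi=\Big\{(q,z):\ q\in S,\ z\ge0,\ \sum_jq_j+\sum_\CC z_\CC=C,\ z_\CC=0\text{ unless $\CC$ is saturated}\Big\}.
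\]
This is a finite union of polytopes. The one with $z=0$ is $\Pi=\{q\in S:\sum_jq_j=C\}$. By Theorem \ref{th:map}, the limit is a Feller Markov process on $\Xi$. Define
\[
C_*=\min_\CC\sum_{j\in[\CC]}K_j .
\]

\begin{Lem}\label{lem:supp}
From every initial state, and for every $t>0$, the limit process lies at time $t$ in any given nonempty relatively open subset of $\Xi$ with positive probability.
\end{Lem}

\pf The set $\Xi$ is path connected. Indeed, $\Pi$ is convex, and any state is joined to $\Pi$ by moving the mass $z$ into the stations in proportion to their free docks.

A continuous path $(q,z)$ in $\Xi$ is the solution, with $y=0$, for the input $q+\sum_\CC(z_\CC-z_\CC(0))e_{j(\CC)}$. The coordinates of this input have constant sum. So the input lies in the support of the Brownian motion started at $q(0)$. The claim follows from the continuity of $\Gamma$. \qed

\begin{The}\label{th:srbm}
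Assume (S).

(a) If $C<C_*$, then $z=0$ and $(Q^n/\sqrt n,(y_b^n)_{\text{all }b})\Rightarrow(q,y)$. Here $q$ is an SRBM in the $(N-1)$-dimensional polytope $\Pi$:
\[
q=X+\sum_i\Big(e_i-\sum_jp_{i\to j}e_j\Big)y_{(i,1)}-\sum_i\Big(e_i-\sum_j\alpha_{i\to j}e_j\Big)y_{(i,2)},
\]
where the $y_b$ are adapted, continuous and nondecreasing, and increase only when $q_{i(b)}=\ell_b$.

(b) If $C>C_*$, then for every $t>0$ and every $R$,
\[
\liminf_{n\to\infty}\mathbb P\Big(\sum_iy^n_{(i,2)}(t)>R\Big)\ge\mathbb P(z(t)\ne0)>0 .
\]
Thus the scaled deflection counts are not tight. On $\{z(t)\ne0\}$, the process $q$ spends a time interval in a boundary face of $S$.
\end{The}

\pf (a) No point of $\Xi$ saturates a trap. So every solution has finite regulators and satisfies the displayed equation. By Theorem \ref{th:fluid}(a) and the proof of Theorem \ref{th:diff}, it suffices to show that $y$ is almost surely unique and adapted. We use the boundary property of Reiman and Williams \cite{RW}, and prove the form that we need.

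The process $q$ is adapted, and $q-X$ has finite variation. Take barriers $b,b'$ at different stations, and let $\rho=(\rho_b,\rho_{b'})$ be the distances of $q$ from their levels. Since $N\ge3$, the martingale part of $\rho$ is nondegenerate.

Apply It\^o's formula to $(|\rho|^2+\varepsilon^2)^{1/2}$. Its gradient is bounded by one, and its second-order term is at least $c\int_0^t(|\rho|^2+\varepsilon^2)^{-1/2}ds$. Letting $\varepsilon\to0$ gives $\int_0^t|\rho|^{-1}ds<\infty$ almost surely. So $\{\rho=0\}$ is Lebesgue null. Moreover $\varepsilon^{-1}\int_0^t1_{\{\rho_b+\rho_{b'}<\varepsilon\}}ds\to0$, so the local time of $\rho_b+\rho_{b'}$ at zero vanishes.

For a nonnegative continuous semimartingale, the finite variation part restricted to its zero set is half its local time at zero \cite[Chapter VI]{RY}. In particular it is nonnegative. Apply this to $\rho_b$, $\rho_{b'}$ and their sum. It follows that the finite variation parts of $\rho_b$ and $\rho_{b'}$ both vanish on $\{\rho=0\}$.

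Now consider the times at which the set of active barriers is exactly $\BB$, with $|\BB|\ge2$. On this set, every solution satisfies
\[
dy_b\le\sum_{b'\in\BB:\ \sigma_{b'}=\sigma_b}p_{b',i(b)}\,dy_{b'}\qquad(b\in\BB).
\]
As $\BB$ contains no trap, the matrix on the right has spectral radius less than one. So $dy=0$ there. Where only $b=(j,d)$ is active, $d(q-X)_j=-\sigma_b(1-p_{bj})\,dy_b$, and $p_{bj}<1$ because $\{b\}$ is not a trap. Thus $y$ is a nonanticipating function of $(q,X)$.

(b) A point of $\Xi$ with $z\ne0$ is obtained by filling a trap of capacity $C_*$ and giving it $z_\CC=C-C_*$. By Lemma \ref{lem:supp}, $\mathbb P(z(t)\ne0)>0$.

Use the coupling in the proof of Theorem \ref{th:diff}. If $z_\CC(t)>0$, then $z_\CC$ is bounded away from zero on some $[t-h,t]$, and $\CC$ is saturated there. Apply \eqref{eq:z} to $\lfloor h/\delta_n\rfloor$ disjoint subintervals. This gives $\sum_{b\in\CC}y^n_b(t)\to\infty$, and Fatou's lemma finishes the proof. \qed

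\begin{Rem}\rm
Suppose that a deflected rider always goes to the nearest other station, and that the distances are distinct. The two closest stations then form a closed class of $\alpha$. So case (b) occurs as soon as $C$ exceeds their combined capacity. If $\alpha$ is irreducible, case (a) always holds.
\end{Rem}

In regime (S), the fleet is of order $\sqrt n$ exactly when $\varepsilon_n=O(n^{-1/2})$. This is the order of the fleet in \cite{LQF}.

\begin{The}\label{th:steady}
Assume (S). The limit process has a unique stationary law $\pi$ on $\Xi$. It converges to $\pi$ exponentially fast in total variation, uniformly in the initial state. If also $\varepsilon_n=O(n^{-1/2})$, then
\[
(q^n(t_n),z^n(t_n))\Rightarrow\pi\qquad\text{for every sequence }t_n\to\infty .
\]
In that case, the Prokhorov distance between the laws of $(q^n(t),z^n(t))$ and $(q(t),z(t))$ tends to zero uniformly in $t\ge0$.
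\end{The}

\pf Take two concentric open balls $B'\subset B$ of the hyperplane, with different radii, on which no barrier is active. The probability of being in $B'$ at time $1$ is positive by Lemma \ref{lem:supp}. It is lower semicontinuous in the initial state, so it is bounded below on $\Xi$.

Until it leaves $B$, the process is a nondegenerate Brownian motion. Its killed transition density at time $1$ is bounded below on $B'\times B'$. Doeblin's condition therefore holds at time $2$, which proves the first two assertions.

Now let $\varepsilon_n=O(n^{-1/2})$, and let $M_n=O(\sqrt n)$ be the fleet size. Fix $T$ and put $s_n=t_n-T-1$. We restart the construction of Sections 3 and 4 at time $s_n$, treating all bikes then on the roads as initial bikes. The new input is $\tilde x^n+g^{+,n}-g^{-,n}$. Here $\sqrt n\,g^{+,n}$ counts the completions of the initial rides, and
\begin{gather*}
g_j^{-,n}(t)=\sqrt n\sum_i\lambda_i^np_{i\to j}\int_0^tG^{(1),n}_{i\to j}(v,\infty)\,dv,\\
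\tilde x^n_j(t)=q_j^n(s_n)+\theta_j^nt+\sum_i\big(F^n_{(i,1)j}*\tilde A_i^n+W^{1,n}_{ij}\big)(t)-\tilde A_j^n(t).
\end{gather*}
The last line is formed from the users who arrive after $s_n$.

Both $g^{\pm,n}$ are bounded. Since the riding times have finite means, $g^{-,n}(s,\infty)\to0$ for $s>0$. We check the same for $g^{+,n}$, in probability. Let $\bar G$ be the maximum of the tail functions of the unscaled riding times. Choose $c_0,c_1>0$ so that each of them exceeds $c_1$ with probability at least $c_0$.

In an interval of length $c_1\varepsilon_n$, each bike begins at most one ride that lasts longer than $c_1\varepsilon_n$. So the expected number of rides begun in that interval is at most $M_n/c_0$. The expected number of rides begun in $(0,s_n]$ and unfinished at $s_n+s$ is thus at most
\[
\frac{M_n}{c_0}\sum_{l\ge0}\bar G(s/\varepsilon_n+lc_1)=o(\sqrt n).
\]
The rides in progress at time $0$ also contribute $o(\sqrt n)$, since their residual times are of order $\varepsilon_n$. This proves the claim. It also shows that restarting changes $z^n$ after time $s_n+1$ by $o(1)$ in probability.

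By Lorden's inequality \cite{Lor}, the mean residual interarrival time at any deterministic time is $O(1/n)$. So the proof of Lemma \ref{lem:free} applies after the restart, and $\tilde x^n-\tilde x^n(0)\Rightarrow X-q^0$.

Since $D=E$ in regime (S), the increments of $\tilde x_j^n$ after time $1$ differ by $o(1)$ in probability from those of $\theta_j^nt+\sum_iE^n_{ij}-\tilde A_j^n$. Deleting the residual interarrival times at $s_n+1$ changes the latter by $o(1)$ in probability. It also makes them independent of the history up to $s_n+1$. So the limiting increments are independent of the limiting state at time $s_n+1$.

Pass to a subsequence and a coupling along which the hypotheses of Theorem \ref{th:fluid}(b) hold almost surely. The limiting state at time $s_n+1$ lies in $\Xi$, because
\[
\sum_j\big(q_j^n(s_n)+g_j^{+,n}(\infty)-g_j^{-,n}(\infty)\big)=\frac1{\sqrt n}\Big(M_n-n\sum_{i,j}\lambda^n_ip_{i\to j}\bar v^n_{ij}\Big)\to C .
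\]
Hence every limit point of the laws of $(q^n(t_n),z^n(t_n))$ is the law at time $T$ of the limit process, under some initial law on $\Xi$. Since $T$ is arbitrary, exponential ergodicity shows that this limit point is $\pi$.

For bounded sequences $t_n$, use Theorem \ref{th:diff}. The two cases together give uniformity in $t$. \qed

Assume (S) and $\varepsilon_n=O(n^{-1/2})$, and let $t_n\to\infty$. The scaled contents are bounded, so their means converge as well.

\textbf{(1)} The mean number of bikes parked at station $i$ at time $t_n$ is $\sqrt n\int q_i\,d\pi+o(\sqrt n)$.

\textbf{(2)} The mean number of deflected riders circling in the class $\CC$ at time $t_n$ is $\sqrt n\int z_\CC\,d\pi+o(\sqrt n)$. The leading term is zero if $C\le\sum_{j\in[\CC]}K_j$. By Lemma \ref{lem:supp}, it is positive otherwise.

\section{Concluding Remarks}

We have obtained a diffusion limit for bike sharing systems in balanced heavy traffic, with arbitrary routing and with riding times on any scale, under (A1)--(A4). Long rides give the reflection a memory. Short rides give an SRBM when the fleet cannot fill a closed redirection class, and they give a process with extra coordinates when it can overfill one. Several questions are not settled here:

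\begin{itemize}
\item a rate of convergence in Theorem \ref{th:diff};
\item convergence of long-run distributions when the fleet is much larger than $\sqrt n$;
\item the deflection counts at the threshold $C=C_*$, and the contents of the individual roads of a saturated trap; and
\item unbalanced systems, in which some stations are empty or full already on the scale $n$.
\end{itemize}

\end{document}
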